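# The Energy Cost of Unknown Phases in Distributed Sensing over a Multiple-Access Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $M$ sensors observes one $K$-dimensional Gaussian sample in independent Gaussian noise of relative variance $\sigma^2$. It reports over a Gaussian multiple-access channel with perfect feedback, unlimited bandwidth and total energy $\mathcal E N_0$. The carrier phases are independent, uniform and unknown, but static, so the sensors may learn them and beamform. We determine within 3 dB the best distortion over all strategies when the energy spent on learning is counted. For fixed $K$ and $\sigma$, and $(\ln M)^7\le\mathcal E=o(M)$, it lies between $1/8-o(1)$ and $1/4+o(1)$ times $K\sigma^2/(\mathcal E\ln(M/\mathcal E))$. We also find its order when $K$ grows up to $\mathcal E$. The converse is non-asymptotic and requires only one unknown sign per sensor. It therefore covers every coherence time, and in the first regime above a non-coherent scheme comes within a factor 16 of it. In particular, for fixed $K$ and $\sigma$, distortion of order $1/M$ requires total energy proportional to $M$, whereas bounded energy suffices when the phases are known.

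## I. Introduction

This paper asks how much a large sensor network gains from superposition in the channel when it has to pay for its own synchronization. The setting is that of Ünsal and Knopp [1]. Sensors wake up, measure a single random vector, and report it with finite energy over a wideband multiple-access channel with feedback. If the carrier phases are known, uncoded signals add coherently, and bounded total energy per source dimension gives a distortion of order $1/M$ [2], [3]. Sporadic sensors do not know their phases. The protocol of [1] suffers a combining loss which its lower bounds do not show, and its authors ask for a converse that accounts for the unknown channel and explains how far it pays to enlarge the network.

Rapidly varying phases are only part of this question. A sporadic report may well fit within one coherence interval. The network can then use feedback to learn the phases, with or without pilots, and can mix learning and reporting arbitrarily. Its received energy may far exceed its transmitted energy. A converse has to allow for all such strategies.

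Our first result is such a converse. It holds for all $M$, $K$ and $\mathcal E$, even if every terminal knows every channel up to one sign per sensor. Our second result is a two-round protocol for static uniform phases, in which only sensors with unusually large observation noise send pilots and then transmit together. For a Gaussian source in Gaussian noise, with $K$ and $\sigma$ fixed and $(\ln M)^7\le\mathcal E=o(M)$, the two results give

$$
\frac{(1-o(1))\,K\sigma^2}{8\,\mathcal E\ln(M/\mathcal E)}\;\le\;D^*\;\le\;\frac{(1+o(1))\,K\sigma^2}{4\,\mathcal E\ln(M/\mathcal E)} .\tag{1}
$$

Finally, we adapt the protocol to arbitrary phase variations at the cost of a factor 8. In the regime of (1), an infinite coherence time is thus worth at most a constant factor, and additional sensors help only logarithmically.

Earlier converses for analog transmission [2], [3], [5] treat a known channel, while the CEO problem [4] treats digital links. For unknown phases, specific classes of schemes have been analyzed, including type-based access [6], [7], energy-based computation [8], [9], and phase alignment by feedback [10], [11]. We know of no published converse for arbitrary feedback strategies that gives the order in (1).

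Our protocol uses several known ideas: conjugate pilot feedback, censoring [12], energy detection with random phases [8], and the high information content of extreme Gaussian samples [13]. The converse reduces the network to two parties estimating the inner product of two sign vectors. This is the Gap-Hamming problem [14], and the closest results on it are those of Hadar, Liu, Polyanskiy and Shayevitz [15] and of Girish, Sinha, Tal and Wu [16]. We prove the weighted form that we need directly. The new steps are the reduction itself and the accounting that charges each sensor for its own transmitted energy.

Section II describes the model. Sections III and IV give the lower bounds. Section V presents the protocol, and Section VI adapts it to varying phases and compares the bounds. Section VII concludes, and the derivations are collected in the Appendix.

## II. Model description

Sensor $j\in\{1,\dots,M\}$ observes

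$$
V_j=U+\sigma W_j ,
$$

where $U,W_1,\dots,W_M$ are independent $\mathcal N(0,I_K)$ vectors and $\sigma>0$. This is the Gaussian model of [1] after rescaling, with $\sigma^2=(1-\rho^2)/\rho^2$. Energy is measured in units of $N_0$. The channel and the energy constraint are

$$
Y_i=\sum_{j=1}^M e^{\mathrm i\phi_{i,j}}X_{i,j}+Z_i\quad(i=1,\dots,N),\qquad \sum_{i,j}\mathbb E|X_{i,j}|^2\le\mathcal E ,\tag{2}
$$

with i.i.d. $\mathcal{CN}(0,1)$ noise. The input $X_{i,j}$ is any measurable function of $V_j$, $Y^{i-1}$ and common randomness. The distortion is $D=K^{-1}\mathbb E|U-\hat U|^2$, and $D^*$ is its infimum over all $N$, encoders and estimators. Our schemes also meet equal per-sensor constraints if the roles of the sensors are permuted at random.

The phase sequences are independent across sensors and independent of the sources, the noise and the common randomness. We call them *unsynchronized* if, for each $j$, the sequence $(e^{\mathrm i\phi_{i,j}})_i$ has the same law as its negative. We call them *static* if $\phi_{i,j}=\phi_j$ is uniform on $[0,2\pi)$. Static phases, uniform block-constant phases and the i.i.d. phases of [1] are all unsynchronized.

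The lower bounds hold in the more generous model

$$
Y_i=\sum_{j=1}^M\epsilon_j x_{i,j}+Z_i,\qquad x_{i,j}=f_{i,j}(V_j,Y^{i-1},\Omega),\qquad \sum_{i,j}\mathbb E|x_{i,j}|^2\le\mathcal E .\tag{3}
$$

Here $\Omega$ is known to every terminal, including the receiver. The pair $(\Omega,\epsilon)$, the sources and the noise are mutually independent. Given $\Omega$, the signs $\epsilon_j\in\{\pm1\}$ are independent with means $\mu_j(\Omega)$. Prior channel knowledge is measured by

$$
\kappa=\frac1M\sum_j\mathbb E\mu_j^2\in[0,1].
$$

Every unsynchronized channel is an instance of (3) with $\kappa=0$. To see this, multiply each sequence $(e^{\mathrm i\phi_{i,j}})_i$ by an independent fair sign, which preserves its law, and put the original sequences and the common randomness in $\Omega$.

For $W\sim\mathcal N(0,I_K)$ and $0<p\le1/2$, define

$$
\Pr(|W|>t(p))=p,\qquad t_*=t\big(\min\{\mathcal E/M,\,1/2\}\big).
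$$

When $\mathcal E\le M/2$, the radius $t_*$ is exceeded on average by $\mathcal E$ of the $M$ noise vectors. Appendix II shows that

$$
t(p)^2=\Theta\big(K+\ln\tfrac1p\big)\ \text{ uniformly},\qquad t(p)^2\sim2\ln\tfrac1p\ \text{ as $p\to0$ with $K$ fixed}.\tag{4}
$$

## III. Estimation of $U$

**Theorem 1.** *In model (3) with Gaussian sources, for all $M,K,N$ and $\sigma,\mathcal E>0$, every strategy satisfies*

$$
\frac1D\le1+\frac1{\sigma^2}\left(\kappa M+\frac{4\,\mathcal E\,(t_*+1)^2}{K}\right).\tag{5}
$$

The derivation is in Appendix II. A receiver with direct access to $n$ observations attains $1/D=1+n/\sigma^2$, so the bracket in (5) bounds the effective number of sensors. For $\kappa=0$ and fixed $K$ and $\sigma$, (4) and (5) show that $D=O(1/M)$ is possible only if $\mathcal E/M$ stays bounded away from zero.

For comparison, the wideband cut-set bound of [1], for i.i.d. phases and equal energies, reads

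$$
D\ge\max_{0\le n\le M}\frac{\sigma^2}{\sigma^2+n}\,e^{-2(1-n/M)\mathcal E/K}.
$$

For fixed $\sigma$, its right side is $O(1/M)$ once $\mathcal E\ge K\ln M$. At $\mathcal E=\sqrt M$ and fixed $K$, Theorem 1 raises the order to $1/(\sqrt M\ln M)$.

The term $\kappa M$ cannot be removed. Suppose the phases are constant in time with density $(1+\lambda\cos\phi)/2\pi$, where $0<\lambda\le1$. Putting $\phi_j \bmod \pi$ in $\Omega$ gives $\kappa=\lambda^2/2$. If the sensors send $cV_j$ uncoded at total energy $\mathcal E$, the estimate $2\operatorname{Re}Y/(c\lambda M)$ has distortion at most $(1+\sigma^2)(1+K/\mathcal E)/(\kappa M)$.

## IV. Estimation of sums of the $V_j$'s

Theorem 1 follows from a bound on computing sums of independent observations. This bound makes no Gaussian assumption on them.

**Theorem 2.** *In model (3), let $V_1,\dots,V_M$ be i.i.d. copies of an arbitrary random variable $V$. Let $s(V)\in\mathbb R^K$ be centered and square integrable, and put $S=\sum_js(V_j)$. Let $w=s(V)-s(V')$, where $V'$ is an independent copy of $V$. For every strategy and every $\tau\ge0$,*

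$$
\mathbb E\big|\mathbb E[S\mid Y^N,\Omega]\big|^2\le\kappa M\,\mathbb E|w|^2+4\mathcal E\tau+M\,\mathbb E(|w|^2-\tau)^+ .\tag{6}
$$

*If a measurable map $\iota$ preserves the law of $V$ and satisfies $s\circ\iota=-s$, then (6) also holds with $w=s(V)$.*

The proof is in Appendix I. Its idea is easiest to see when $V_j=\pm1$. Any signal of sensor $j$ then has the form $x^{\rm e}+V_jx^{\rm o}$, and it arrives as $\epsilon_jx^{\rm e}+\epsilon_jV_jx^{\rm o}$. The receiver therefore makes noisy linear measurements of the two independent vectors $(\epsilon_j)$ and $(\epsilon_jV_j)$. The sum it wants is their inner product.

As an example, let the $V_j$ be uniform on $\{\pm1\}^K$ and let $\kappa=0$. Taking $\tau=K$ shows that every estimate of $S=\sum_jV_j$ obeys

$$
\mathbb E|S-\hat S|^2\ge K(M-4\mathcal E).\tag{7}
$$

Each unit of energy removes at most the variance contributed by four sensors.

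## V. Achievable Scheme for a network with static phases

### A. Summation with weak pilots

Suppose each *active* sensor holds a vector $b_j\in\mathbb R^K$, and put $b_j=0$ for the others. The receiver wants $T=\sum_jb_j$ and need not know who is active.

In the pilot phase, every sensor has its own slot, where it sends an amplitude $a>0$ if it is active. Feedback gives an active sensor the output $Y_j=ae^{\mathrm i\phi_j}+Z_j$. The data phase has $K$ shared slots. In slot $k$, sensor $j$ sends $c\,b_{j,k}\overline{Y_j}$, and the receiver divides the real part of the output by $ac$. It obtains

$$
\hat T_k=T_k+\frac1a\sum_jb_{j,k}\zeta_j+\frac{\zeta'_k}{ac},
$$

where $\zeta_j=\operatorname{Re}(e^{\mathrm i\phi_j}\overline{Z_j})$ and the $\zeta_k'$ are independent $\mathcal N(0,1/2)$ variables. Given the $b_j$ and the active set, $\hat T$ is unbiased and

$$
\mathbb E|\hat T-T|^2=\frac{\sum_j|b_j|^2+K/c^2}{2a^2},\qquad
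\text{energy}=a^2\,\#\{\text{active}\}+c^2(1+a^2)\sum_j|b_j|^2 .\tag{8}
$$

The simplest use makes all sensors active, with $b_j=V_j$ and $\hat U=\hat T/M$. With mean pilot energy $\mathcal E_1$ and mean data energy $\mathcal E_2$, (8) gives

$$
D=\frac{\sigma^2}M+\frac{1+\sigma^2}{n_{\rm eff}},\qquad n_{\rm eff}=\frac{2\mathcal E_1}{1+K(1+\mathcal E_1/M)/\mathcal E_2}.\tag{9}
$$

For the binary data of (7), the best multiple of $\hat T$ has error $KM/(1+n_{\rm eff}/M)$. When $K=o(\mathcal E)$ and $\mathcal E=o(M)$, the choice $\mathcal E_2=\sqrt{K\mathcal E}$ makes this $K(M-(2-o(1))\mathcal E)$. So the constant 4 in (7) is within a factor 2 of the best possible.

### B. Two-round protocol

To obtain the logarithm in (1), we spend the pilots on sensors whose noise is large. A first round allows them to recognize themselves. Choose $p\le1/4$ and $\delta\in(0,1)$, and set

$$
L=K+\ln M,\qquad m=\Big\lceil\frac{\mathcal E}{KL^{3/2}}\Big\rceil,\qquad M'=M-m,\qquad \mathcal E_1=(1-\delta)\mathcal E .
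$$

*First round.* As in [1], this round uses uniform quantization and orthogonal modulation. Sensors $1,\dots,m$ clip each coordinate to $[-M,M]$ and round it to the nearest multiple of $1/M$. Each value is sent as a pulse of energy $30\ln M$ in one of $2M^2+1$ slots reserved for it. The receiver picks the slot of largest magnitude. It averages the $m$ decoded vectors to form $\hat U_0$, which the sensors also know through feedback.

*Second round.* Each remaining sensor computes $r_j=(V_j-\hat U_0)/\sigma$. It is active, with $b_j=r_j$, if $r_j$ lies in the shell

$$
\mathcal A=\{r:\ t(2p)<|r|\le t(p)\}.
$$

Note that $\Pr(W\in\mathcal A)=p$. Let $\psi=\mathbb E[|W|^2\mathbf 1_{\mathcal A}(W)]$. The network runs the summation above with $a^2=\mathcal E_1/(M'p)$ and $c^2=\sqrt{\mathcal E}/(M'\psi)$. The final estimate is

$$
\hat U=\hat U_0+\frac{\sigma K}{M'\psi}\,\hat T .\tag{10}
$$

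From here on, $\sigma$ is fixed and $M\to\infty$. The other parameters may depend on $M$.

**Theorem 3.** *Let the phases be static. If $L^6\le\mathcal E\le M$ and $\mathcal E/(4M)\le p\le1/4$, then, with $\gamma=1/2$,*

$$
D^*\le(1+o(1))\,\frac{K\sigma^2}{t(2p)^2}\left(\frac1{pM}+\frac\gamma{\mathcal E}\right).\tag{11}
$$

The derivation is in Appendix III.

## VI. Adaptation to Varying Phases and Comparison of the Bounds

Only the summation step needs static phases. For $K=1$ it can be replaced by energy detection. Write $b_j^\pm=\max(\pm b_j,0)$, and set

$$
\nu=\tfrac12M'\,\mathbb E[|W|\mathbf 1_{\mathcal A}(W)],\qquad \ell=\lfloor\mathcal E_1/2\rfloor .
$$

Use $\ell$ shared slots for each of the two signs. In each slot of sign $\pm$, sensor $j$ sends the amplitude $(b_j^\pm/\nu)^{1/2}$ with a fresh uniform phase. The receiver inserts in (10) the statistic

$$
\hat T=\frac\nu\ell\Big(\sum_{+\text{ slots}}|Y_i|^2-\sum_{-\text{ slots}}|Y_i|^2\Big).
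$$

**Theorem 4.** *For $K=1$, under the conditions of Theorem 3 on $\mathcal E$ and $p$, the bound (11) holds with $\gamma=4$ for every law of the phases.*

Combining the bounds gives the main result, which is proved in Appendix IV.

**Theorem 5.** *Consider Gaussian sources, with $\sigma$ fixed and $M\to\infty$.*

*(a) If the phases are static and $(K+\ln M)^6\le\mathcal E=o(M)$, then*

$$
\tfrac14-o(1)\le D^*\,\frac{\mathcal E\,t_*^2}{K\sigma^2}\le\tfrac12+o(1).
$$

*(b) If the phases are unsynchronized, $K$ is fixed and $(\ln M)^7\le\mathcal E=o(M)$, then*

$$
\tfrac18-o(1)\le D^*\,\frac{\mathcal E\ln(M/\mathcal E)}{K\sigma^2}\le2+o(1).
$$

*(c) If the phases are static and $\max\{K,(\ln M)^7\}\le\mathcal E\le M$, then, with constants depending only on $\sigma$,*

$$
D^*=\Theta\!\left(\frac{K}{\mathcal E\,\big(K+\ln(M/\mathcal E)\big)}\right).
$$

Part (a) and (4) give (1). Doubling $\mathcal E$ changes $t_*$ by a factor $1+o(1)$, so the gap is also 3 dB in energy. Part (c) separates two benefits of superposition. One set of pilots serves all $K$ coordinates, and a large network supplies sensors far out in the Gaussian tail.

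The second benefit depends on the noise law. Let $K=1$, keep $U$ Gaussian, and let $W_j$ have unit variance and a symmetric, positive, absolutely continuous density $g$ with $|g'/g|\le c_0$. Laplace and logistic noise are examples. For $\kappa=0$, Appendix II gives $1/D\le1+4c_0^2\mathcal E/\sigma^2$, and (9) is unchanged. With static phases, therefore, $D^*=\Theta(1/\mathcal E)$ throughout $1\le\mathcal E\le M$. For such noise, having more than $\mathcal E$ sensors improves the distortion by at most a constant factor.

The cost of unknown phases is also visible at finite size. Suppose the sum of $M=10^4$ independent fair signs is to be estimated with error at most half its variance. With known phases, uncoded transmission has relative error $1/(1+2\mathcal E)$, so $\mathcal E=0.5$ suffices. With static unknown phases, (7) requires $\mathcal E\ge1250$. The scheme of Section V-A succeeds with $\mathcal E_1=5100$ and $\mathcal E_2=100$.

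## VII. Conclusion

We have bounded the distortion of every feedback strategy for a sensor network that must learn its phases over the channel on which it reports. For Gaussian samples and static phases, the bound is tight within 3 dB in the regime of Theorem 5(a). For a fixed source dimension and the energies of Theorem 5(b), it gives the correct order at every coherence time.

The factor 2 in Theorem 5(a) remains open. So do the optimal order at energies below our polylogarithmic thresholds, and the dependence on the coherence time when $K$ is large. Our protocols rely on ideal feedback and unrestricted bandwidth. Channel knowledge obtained by other means, such as reciprocity, enters the converse only through $\kappa$.

## VIII. Appendix

### Appendix I – Estimation of sums

We begin with a variance inequality. Its proof conditions the two vectors in opposite orders, a device familiar from information complexity [17].

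**Lemma.** *Let $\alpha$ and $\beta$ be independent random vectors in $\{\pm1\}^M$, each with an arbitrary joint law. Put $d_j=\mathbb E\operatorname{Var}(\alpha_j\mid\alpha_{-j})$ and $d_j'=\mathbb E\operatorname{Var}(\beta_j\mid\beta_{-j})$, where $-j$ denotes all other coordinates. For fixed $w_j\in\mathbb R^K$, the sum $\tilde S=\sum_jw_j\alpha_j\beta_j$ satisfies*

$$
\mathbb E|\tilde S-\mathbb E\tilde S|^2\ge\sum_j|w_j|^2d_jd_j' .
$$

*Proof.* By summing over coordinates, it suffices to treat $K=1$. Let

$$
\xi_j=\alpha_j-\mathbb E[\alpha_j\mid\alpha_1,\dots,\alpha_{j-1}],\qquad 
\xi_j'=\beta_j-\mathbb E[\beta_j\mid\beta_{j+1},\dots,\beta_M].
$$

The products $\xi_j\xi_j'$ are centered and pairwise orthogonal. Their squared norms are $v_j=\mathbb E\xi_j^2\,\mathbb E\xi_j'^2\ge d_jd_j'$. Moreover, $\mathbb E[\alpha_l\xi_j]=0$ for $l<j$, and $\mathbb E[\beta_l\xi_j']=0$ for $l>j$. Hence

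$$
\mathbb E[\tilde S\,\xi_j\xi_j']=\sum_lw_l\,\mathbb E[\alpha_l\xi_j]\,\mathbb E[\beta_l\xi_j']=w_jv_j .
$$

Bessel's inequality gives $\operatorname{Var}\tilde S\ge\sum_jw_j^2v_j$. ∎

*Proof of Theorem 2.*

**Step 1: one hidden bit per observation.** Draw i.i.d. pairs $(V_j^+,V_j^-)$ and independent fair signs $\eta_j$, all independent of $(\Omega,\epsilon)$ and of the noise. Set $V_j=V_j^{\eta_j}$.

In the general case, $V_j^+$ and $V_j^-$ are independent copies of $V$, and $w_j=s(V_j^+)-s(V_j^-)$. In the symmetric case, $V_j^+$ is a copy of $V$, $V_j^-=\iota(V_j^+)$ and $w_j=s(V_j^+)$. In both cases the $V_j$ have the required law.

Let $\tilde S=\sum_j\eta_jw_j$. In the symmetric case $\tilde S=S$. In the general case $S-\tilde S=\sum_js(V_j^{-\eta_j})$, which is centered and independent of $(Y^N,\Omega)$. Thus in both cases

$$
\mathbb E[\tilde S\mid Y^N,\Omega]=\mathbb E[S\mid Y^N,\Omega].\tag{12}
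$$

Let $G$ consist of $\Omega$ and all the pairs. Put $\alpha_j=\epsilon_j$ and $\beta_j=\epsilon_j\eta_j$. Given $G$, these $2M$ signs are independent, with means $\mu_j$ and $0$ respectively, and $\tilde S=\sum_jw_j\alpha_j\beta_j$.

**Step 2: splitting the channel.** Define

$$
x_{i,j}^\pm=f_{i,j}(V_j^\pm,Y^{i-1},\Omega),\qquad x^{\rm e}_{i,j}=\tfrac12(x_{i,j}^++x_{i,j}^-),\qquad x^{\rm o}_{i,j}=\tfrac12(x_{i,j}^+-x_{i,j}^-).
$$

Then

$$
\epsilon_jx_{i,j}=\alpha_jx^{\rm e}_{i,j}+\beta_jx^{\rm o}_{i,j}.\tag{13}
$$

Realize the noise as $Z_i=Z_i'+Z_i''$ with independent $\mathcal{CN}(0,1/2)$ terms. Then $Y_i=A_i+B_i$, where

$$
A_i=\sum_j\alpha_jx^{\rm e}_{i,j}+Z_i',\qquad B_i=\sum_j\beta_jx^{\rm o}_{i,j}+Z_i'' .
$$

Write $\Pi_i=(G,A^i,B^i)$. The coefficients $x^{\rm e}_{i,j}$ and $x^{\rm o}_{i,j}$ are functions of $\Pi_{i-1}$. If $\varphi$ is the $\mathcal{CN}(0,1/2)$ density, the posterior of $(\alpha,\beta)$ given $\Pi_i$ is proportional to

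$$
\Big[P(\alpha\mid G)\prod_{k\le i}\varphi\Big(A_k-\sum_j\alpha_jx^{\rm e}_{k,j}\Big)\Big]\Big[P(\beta\mid G)\prod_{k\le i}\varphi\Big(B_k-\sum_j\beta_jx^{\rm o}_{k,j}\Big)\Big].
$$

So $\alpha$ and $\beta$ are independent given $\Pi_i$, in spite of the feedback.

Apply the Lemma to the posterior given $\Pi_N$, so that $d_j,d_j'\in[0,1]$ are now functions of $\Pi_N$. We have $\mathbb E|\tilde S|^2=\sum_j\mathbb E|w_j|^2$, and $(Y^N,\Omega)$ is a function of $\Pi_N$. Equation (12), Jensen's inequality and the Lemma therefore give

$$
\mathbb E\big|\mathbb E[S\mid Y^N,\Omega]\big|^2\le\mathbb E|\tilde S|^2-\mathbb E\big|\tilde S-\mathbb E[\tilde S\mid\Pi_N]\big|^2\le\sum_j\mathbb E\big[|w_j|^2\theta_j\big],\tag{14}
$$

where $\theta_j=\mathbb E[1-d_jd_j'\mid G]\in[0,1]$.

**Step 3: charging each sensor for its energy.** Fix $j$, and let $\mathcal F_i$ be generated by $(\Pi_i,\alpha_{-j},\beta_{-j})$. Consider the martingales $\hat\alpha_i=\mathbb E[\alpha_j\mid\mathcal F_i]$ and $\hat\beta_i=\mathbb E[\beta_j\mid\mathcal F_i]$, which start at $\mu_j$ and $0$. By the product form of the posterior,

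$$
1-d_j=\mathbb E[\hat\alpha_N^2\mid\Pi_N],\qquad 1-d_j'=\mathbb E[\hat\beta_N^2\mid\Pi_N].
$$

Since $1-d_jd_j'\le(1-d_j)+(1-d_j')$, it follows that

$$
\theta_j\le\mathbb E[\hat\alpha_N^2+\hat\beta_N^2\mid G].\tag{15}
$$

Fix the history $\mathcal F_{i-1}$. Under the resulting conditional law, the pairs $(\alpha_j,A_i)$ and $(\beta_j,B_i)$ are independent. Up to a known shift, $A_i$ equals $\alpha_jx^{\rm e}_{i,j}+Z_i'$. The Gaussian capacity bound and $\ln(1+x)\le x$ give, in nats,

$$
I(\alpha_j;A_i)\le2(1-\hat\alpha_{i-1}^2)|x^{\rm e}_{i,j}|^2 .
$$

By Pinsker's inequality, two laws on $\{\pm1\}$ whose means differ by $h$ have divergence at least $h^2/2$. The mutual information is the mean divergence of the posterior from the prior, so

$$
\mathbb E[(\hat\alpha_i-\hat\alpha_{i-1})^2\mid\mathcal F_{i-1}]\le4(1-\hat\alpha_{i-1}^2)|x^{\rm e}_{i,j}|^2 .
$$

The same holds for $\hat\beta$ with $x^{\rm o}_{i,j}$. By (13) and the conditional independence of $\alpha_j$ and $\beta_j$,

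$$
(1-\hat\alpha_{i-1}^2)|x^{\rm e}_{i,j}|^2+(1-\hat\beta_{i-1}^2)|x^{\rm o}_{i,j}|^2=\operatorname{Var}(\epsilon_jx_{i,j}\mid\mathcal F_{i-1})\le\mathbb E[|x_{i,j}|^2\mid\mathcal F_{i-1}].
$$

The right side involves only the signal actually sent. Put $e_j=\mathbb E[\sum_i|x_{i,j}|^2\mid G]$. Summing the orthogonal martingale increments in (15) yields $\theta_j\le\mu_j^2+4e_j$.

**Step 4: summing over sensors.** Since also $\theta_j\le1$, we have $\theta_j\le\mu_j^2+\min\{1,4e_j\}$. Hence

$$
|w_j|^2\theta_j\le|w_j|^2\mu_j^2+4e_j\tau+(|w_j|^2-\tau)^+ .
$$

Here $w_j$ is independent of $\mu_j$, and $\sum_j\mathbb Ee_j\le\mathcal E$. Substitution in (14) proves (6). ∎

### Appendix II – Estimation of $U$

**The radius $t(p)$.** The median of a unit-scale gamma law of shape $a>0$ lies between $a-1/3$ and $a$ [18]. Thus $K-2/3\le t(1/2)^2\le K$.

The density of $|W|$ is $q(x)\propto x^{K-1}e^{-x^2/2}$. For $x>0$ with $x^2\ge K-1$, and for $y\ge0$,

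$$
q(x+y)/q(x)\le e^{(K-1)y/x-xy-y^2/2}\le e^{-y^2/2}.
$$

Integrating over $x>t(p)$ gives, for $p'\le p\le1/2$,

$$
\Pr(|W|>t(p)+y)\le pe^{-y^2/2},\qquad t(p')\le t(p)+\sqrt{2\ln(p/p')} .\tag{16}
$$

The norm $|W|$ is at least the magnitude of one coordinate. With $Q$ the standard normal tail, we conclude that

$$
\max\{\sqrt{K/3},\,Q^{-1}(p/2)\}\le t(p)\le\sqrt K+\sqrt{2\ln(1/p)},\tag{17}
$$

which implies (4). For $t=t(p)$, (16) also gives

$$
\mathbb E(|W|^2-t^2)^+=\int_0^\infty2(t+y)\Pr(|W|>t+y)\,dy\le p\,(\sqrt{2\pi}\,t+2).\tag{18}
$$

*Proof of Theorem 1.* Let $S=\sum_jW_j$ and $J=\mathbb E|\mathbb E[S\mid U,Y^N,\Omega]|^2$. Given $U=u$, the observations are i.i.d. Apply Theorem 2 with $s(v)=(v-u)/\sigma$, $\iota(v)=2u-v$, $\tau=t_*^2$, and the conditional mean energy given $U=u$. The bound (6) is affine in the energy, so it can be averaged over $u$. With (18),

$$
J\le\kappa MK+4\mathcal Et_*^2+\mathcal E(\sqrt{2\pi}\,t_*+2)\le\kappa MK+4\mathcal E(t_*+1)^2 .\tag{19}
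$$

We finish with the argument of Van Trees [19], assuming as we may that $D<\infty$. The gradient in $u$ of the logarithm of the joint density of $(U,V_1,\dots,V_M)$ is $\Lambda=-U+S/\sigma$. Integrating in $u$ shows that $\mathbb E[\Lambda\mid V_1,\dots,V_M]=0$. Given the observations, $\hat U$ is independent of $U$, so $\mathbb E\langle\hat U,\Lambda\rangle=0$. Hence $\mathbb E\langle\hat U-U,\Lambda\rangle=K$.

The error $\hat U-U$ is a function of $(U,Y^N,\Omega)$, and $\mathbb E[S\mid U]=0$. The Cauchy–Schwarz inequality now gives

$$
K^2\le KD\cdot\mathbb E\big|\mathbb E[\Lambda\mid U,Y^N,\Omega]\big|^2=KD\,(K+J/\sigma^2).
$$

Together with (19), this is (5). ∎

For the density $g$ of Section VI, the same argument applies with $S=-\sum_j(g'/g)(W_j)$. Taking $\tau=c_0^2$ and $\kappa=0$ in (6) gives $J\le4c_0^2\mathcal E$, which is the bound used there.

### Appendix III – Distortion and average energy of the protocol

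We prove Theorems 3 and 4 together. Fix $\delta$ and take $M$ large. The hypotheses and (17) give

$$
L^{7/2}\le m=o(M),\qquad mK\le M,\qquad M'p\ge\mathcal E/5,
$$

$$
K/3\le t(2p)^2\le\psi/p\le t(p)^2\le3L.\tag{20}
$$

Put $\Delta=(U-\hat U_0)/\sigma$ and $\hat\Delta=K\hat T/(M'\psi)$, so that $\hat U-U=\sigma(\hat\Delta-\Delta)$.

**First round.** Its energy is $30mK\ln M=O(\mathcal E/\sqrt L)=o(\mathcal E)$.

A given empty slot exceeds in magnitude a slot carrying energy $A$ with probability $\frac12e^{-A/2}$, whatever the phase [20]. A union bound over $2M^2$ wrong slots and at most $M$ symbols bounds the probability of any decoding error by $M^{-12}$. Clipping occurs with probability at most $2Me^{-M^2/(2+2\sigma^2)}\le M^{-12}$. By (17), the average of $W_1,\dots,W_m$ has norm at most

$$
(\sqrt K+\sqrt{24\ln M})/\sqrt m\le5\sqrt{L/m},
$$

except with probability $M^{-12}$. Rounding adds at most $\sqrt K/(\sigma M)\le\sqrt{L/m}$ to $|\Delta|$. Therefore the event

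$$
\mathcal G=\{|\Delta|\le6\sqrt{L/m}\}
$$

satisfies $\Pr(\mathcal G^c)\le3M^{-12}$.

In the next three steps we condition on $U$ and the first round, and assume that $\mathcal G$ holds. The residuals $r_j$, $j>m$, are then i.i.d. $\mathcal N(\Delta,I_K)$. All estimates are uniform on $\mathcal G$.

**Bias.** For $r\in\mathcal A$ we have $|\langle r,\Delta\rangle|=O(L/\sqrt m)=o(1)$. The density ratio $e^{\langle r,\Delta\rangle-|\Delta|^2/2}$ is thus $1+o(1)$ on $\mathcal A$, and

$$
\Pr(r_j\in\mathcal A)=(1+o(1))p,\qquad \mathbb E|b_j|^2=(1+o(1))\psi .\tag{21}
$$

By the symmetry of $\mathcal A$,

$$
\mathbb Eb_j=e^{-|\Delta|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal A}(W)\,W\sinh\langle W,\Delta\rangle\big].
$$

Rotational invariance makes this vector parallel to $\Delta$. Take its inner product with $\Delta$, and use $x\sinh x=x^2(1+O(x^2))$ and $\mathbb E[\mathbf 1_{\mathcal A}(W)\langle W,\Delta\rangle^2]=\psi|\Delta|^2/K$. This gives

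$$
\mathbb Eb_j=\big(1+O(L^2/m)\big)\frac\psi K\,\Delta .
$$

Both versions of $\hat T$ are unbiased for $T$ given the $b_j$. Hence

$$
|\mathbb E\hat\Delta-\Delta|^2=O\Big(\frac{L^5}{m^3}\Big)=O\Big(\frac{K^3L^{19/2}}{\mathcal E^3}\Big)=o\Big(\frac{K^2}{L\mathcal E}\Big),\tag{22}
$$

where the last step uses $KL^{21/2}/\mathcal E^2\le L^{-1/2}$.

**Channel error.** We claim that the second round has mean energy $(1+o(1))\mathcal E_1$ and that

$$
\mathbb E|\hat T-T|^2\le(\gamma+o(1))\,M'^2p\,\psi/\mathcal E_1 .\tag{23}
$$

For static phases, use (8) and (21). The pilots cost $(1+o(1))\mathcal E_1$. The data cost $O(\sqrt{\mathcal E})$, since $a^2\le5$. Also $K/c^2=KM'\psi/\sqrt{\mathcal E}=o(M'\psi)$. This proves the claim with $\gamma=1/2$.

For energy detection, let $P^\pm=\sum_jb_j^\pm/\nu$. Because of the fresh phases, the slot outputs are independent given the $b_j$, and each is a sum of independent circularly symmetric terms. In a slot of sign $\pm$ its conditional moments are

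$$
\mathbb E|Y_i|^2=1+P^\pm,\qquad \operatorname{Var}|Y_i|^2=(1+P^\pm)^2-\sum_j(b_j^\pm/\nu)^2 .
$$

The density ratio gives $\mathbb EP^\pm=1+o(1)$. Since $\nu\ge M'p\,t(2p)/2$, we also have $\operatorname{Var}P^\pm=O(M'\psi/\nu^2)=O(L/\mathcal E)=o(1)$. The mean energy is therefore $(2+o(1))\ell$, and

$$
\mathbb E|\hat T-T|^2\le(8+o(1))\,\nu^2/\ell .
$$

By Cauchy–Schwarz, $\nu^2\le M'^2p\psi/4$. This proves the claim with $\gamma=4$.

**Total error on $\mathcal G$.** Independence and (21) give $\mathbb E|T-\mathbb ET|^2\le(1+o(1))M'\psi$. Combining this with (20), (22) and (23),

$$
\mathbb E|\hat\Delta-\Delta|^2\le(1+o(1))\,\frac{K^2}{t(2p)^2}\left(\frac1{M'p}+\frac\gamma{\mathcal E_1}\right).\tag{24}
$$

The bias is absorbed because the main term is at least $K^2/(6L\mathcal E)$.

**The event $\mathcal G^c$.** We always have $|b_j|^2\le3L$, and $K/(M'\psi)\le1$ for large $M$. In the static scheme, $1/M\le a^2\le5$, $c^2\le1$ and $K/c^2\le3ML$. In the other scheme, $1\le\nu\le M\sqrt{3L}$ and $\nu P^\pm\le M\sqrt{3L}$. So for every value of $\Delta$, the conditional mean energy and the conditional mean of $|\hat\Delta|^2$ are $O(M^3)$. Their contributions on $\mathcal G^c$ are $O(M^{-9})$.

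Each coordinate of $\hat U_0$ is bounded by $M$. Hence, unconditionally,

$$
\mathbb E[|\Delta|^2\mathbf 1_{\mathcal G^c}]\le(\mathbb E|\Delta|^4)^{1/2}\Pr(\mathcal G^c)^{1/2}=O(KM^{-4}).
$$

These terms are negligible, since $K^2/(L\mathcal E)\ge KM^{-7/6}$.

The total mean energy is thus $(1-\delta+o(1))\mathcal E$, which is at most $\mathcal E$ for large $M$, and (24) holds unconditionally. Multiplying (24) by $\sigma^2/K$ and letting $\delta\downarrow0$ proves (11) in both cases. ∎

### Appendix IV – Comparison of the bounds

All lower bounds in Theorem 5 follow from (4) and from (5) with $\kappa=0$. The additive 1 in (5) is negligible, because $\mathcal Et_*^2/K\ge\mathcal E/3\to\infty$. In (a) and (b), moreover, $t_*\to\infty$ by (17). It remains to prove the upper bounds.

*(a)* Fix $\omega\ge1$ and take $p=\omega\mathcal E/M$ in Theorem 3. By (16), $t(2p)\ge t_*-\sqrt{2\ln(2\omega)}=(1-o(1))t_*$. Therefore

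$$
\limsup D^*\,\frac{\mathcal Et_*^2}{K\sigma^2}\le\frac1\omega+\frac12 .
$$

Now let $\omega\to\infty$.

*(b)* Apply Theorem 4 to each coordinate, with energy $\mathcal E/K$ and $p=\omega\mathcal E/(KM)$. Its hypotheses hold for large $M$, and $t(2p)^2\sim2\ln(M/\mathcal E)$. The distortion is at most

$$
(1+o(1))\,\frac{K\sigma^2\,(4+1/\omega)}{2\,\mathcal E\ln(M/\mathcal E)} .
$$

Again let $\omega\to\infty$.

*(c)* If $K\le\ln M$, then $L^6\le\mathcal E$ for large $M$. Theorem 3 with $p=\mathcal E/(4M)$ and (4) give the claimed order. If $K>\ln M$, the claimed order is $1/\mathcal E$. It is attained by (9) with $\mathcal E_1=\mathcal E_2=\mathcal E/2$, for which $n_{\rm eff}\ge\mathcal E/4$. ∎
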